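# On Approximate Learning by Oversized Sigmoidal Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether approximate training becomes tractable when the learner may use a much larger circuit than the data require, with a smooth activation function and unrestricted weights.

First, we consider the *success ratio*. For all constants $\varepsilon>0$ and $c\ge1$ it is NP-hard, under randomized reductions, to distinguish training sets in dimension $n$ which $n^\varepsilon$ sigmoidal hidden nodes load *without error* from training sets on which no circuit with one layer of $n^c$ sigmoidal hidden nodes exceeds the success ratio $1/2+n^{-c}$. No weight bound and no separation of the output is assumed. The result holds for all piecewise Pfaffian activation functions, which include tanh, softplus and GELU, and the learner may add any constant number of piecewise linear layers.

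Next, we consider the *failure ratio*. It is NP-hard to approximate within one third of the training set size. Moreover, beating random guessing with circuits of quasipolynomial size is almost NP-hard even if a *single* node classifies nearly all examples correctly.

## 1 Introduction

Training a feedforward circuit is NP-hard, but the classical hardness results leave the learner several ways out. One may tolerate errors, replace thresholds by smooth activation functions, or use more nodes than necessary. In practice one does all three. This paper shows that, for circuits with one hidden layer, the three relaxations together do not make the problem easy.

Blum and Rivest [6] proved that exact loading is NP-hard for threshold circuits with two hidden nodes. Hardness for sigmoidal nodes was obtained in [15, 22], and for rectified linear nodes in [14]. Bartlett and Ben-David [3] showed that the fraction of correctly classified examples is hard to approximate. Our starting point is the work of DasGupta and Hammer [9], who treated two more realistic settings. For $k$ hidden threshold nodes and a training set of size polynomial in $k$, they exclude a relative error of order $k^{-3}$. For two sigmoidal hidden nodes they exclude the relative error $1/2244$, provided that the output weights are bounded and the output is separated from zero. In these results the learner's circuit is no larger than the one it competes with.

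Some NP-hardness results allow larger hypotheses. Alekhnovich et al. [1] allow polynomially many hidden threshold nodes, but fix the output node to a disjunction. Khot and Saket [17] and Ghoshal and Saket [13] exclude weak learning by any function of a constant number of halfspaces, already for targets with two hidden nodes. Bhattacharyya, Ghoshal and Saket [4] exclude weak learning of noisy halfspaces by polynomial thresholds of constant degree. Hardness for arbitrary hypotheses is known under cryptographic assumptions [8, 19, 24], which are not known to follow from NP $\ne$ RP. We know of no earlier NP-hardness result for classification by polynomially oversized sigmoidal circuits with unrestricted weights.

We show that no polynomial increase in size allows one to beat the success ratio $1/2$ noticeably, even if a small circuit is perfect. The value $1/2$ is optimal, since a constant output attains it. Some regularity of the activation function is necessary, because there is a smooth increasing one for which loading is trivial [23].

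As in [9, 10, 21], our examples come in close pairs with opposite labels. A threshold circuit can separate such a pair only if the hyperplane of a hidden node passes through it. This fails for sigmoidal circuits: with unrestricted weights, their nodes can cancel to high order and imitate polynomials or exponentials. The main step is therefore a structure lemma. Near a typical point of a suitable plane, and inside a level hyperplane of one well chosen hidden node, the circuit is close *in relative error* to a polynomial with few linearly independent derivatives. The bounds do not depend on the weights. We then show that such a polynomial is rarely small on a sum of logarithmically many random vectors.

## 2 The Basic Model and Notations

A node of a feedforward circuit applies its activation function to its *activation*, an affine combination of inputs and outputs of earlier nodes. Weights and thresholds are arbitrary real numbers. The output node uses the threshold function $H$, with $H(x)=1$ for $x\ge0$ and $H(x)=0$ otherwise. The *size* is the number of nodes other than inputs, and the *depth* is the length of a longest path. A $\Gamma$-circuit takes its hidden activation functions from the set $\Gamma$. An $(n,k,1)$-circuit has $n$ inputs and one layer of $k$ hidden nodes.

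A training set $P$ is a list of examples from $\mathbb Q^n\times\{0,1\}$, written in binary. As in [9], the *success ratio* $m_L$ is the fraction of correctly classified examples. The *failure ratio* $m_f$ is the number of errors divided by the least possible number, when the latter is positive. NP-hardness always refers to randomized polynomial time reductions with bounded error.

**Definition 1.** *A* Pfaffian chain *is a sequence of analytic functions $h_1,\dots,h_q$ on $\mathbb R$ such that each $h_i'$ is a polynomial in $x,h_1,\dots,h_i$. A polynomial in $x,h_1,\dots,h_q$ is a* Pfaffian function. *An activation function is* admissible *if there are finitely many breakpoints such that it agrees with a Pfaffian function on each remaining open interval. These intervals and the breakpoints are its* pieces.

The sigmoid $\mathrm{sgd}(x)=1/(1+e^{-x})$ is admissible, since $\mathrm{sgd}'=\mathrm{sgd}-\mathrm{sgd}^2$. So are tanh, arctan, erf, softplus, GELU, polynomials, $H$, and the semilinear and rectified linear functions.

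**Definition 2.** *A node is* curved *if its activation function is not piecewise linear. A circuit is* unstacked *if every directed path from one curved node to another passes through a threshold node.*

Every circuit with one hidden layer is unstacked, and so is every layered circuit whose curved nodes lie in one layer. Throughout, we fix a finite set $\Gamma$ of admissible functions and a depth bound $\Delta$.

We write $|x|$ for the Euclidean norm and $\|p\|$ for the largest absolute value of a coefficient of a polynomial $p$. The function sgn takes the values $-1,0,1$. We use three known facts.

**(F1)** [12, 18] For a chain of length $q$ whose defining polynomials have degree at most $\alpha$, a nonzero Pfaffian function of degree $D$ has at most $2^{q^2+1}D(\alpha+D)^q$ zeros.

**(F2)** [16] Suppose a classifier with $W$ real parameters is a Boolean combination of $S$ sign conditions. Suppose each is a condition on a multivariate Pfaffian function of the parameters, with chain length at most $q$ and degrees at most $D$. Then the VC dimension is polynomially bounded in $W,q,\log D,\log S$.

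**(F3)** [7] If $p$ has degree at most $d$ and $\zeta$ is uniform in $[0,1]^t$, then $\Pr(|p(\zeta)|<\alpha\|p\|_{L^2})=O(d\alpha^{1/d})$. It is also standard that $\|p\|$, $\|p\|_{L^2}$ and the supremum of $|p|$ on the unit ball agree up to factors $2^{\mathrm{poly}(d,t)}$.

## 3 Approximating the Success Ratio with Oversized Circuits

We reduce from the problem of finding a sparse vector in a real subspace.

**Definition 3.** *An instance of the* sparse vector problem with gap $\gamma$ *consists of an integer $N\times n_0$ matrix $A$ of rank $n_0$ and an integer $K\ge1$. It is* positive *if some $Aw$ is a nonzero $0/1$ vector with at most $K$ ones. It is* negative *if $Aw$ has at least $\gamma K$ nonzero entries for every real $w\neq0$.*

**Theorem 1.** [5, Theorem 1.1] *Distinguishing positive from negative instances is NP-hard for every constant $\gamma$. For $\gamma=2^{\log^{1-\varepsilon}N}$, with any fixed $0<\varepsilon<1$, it is hard for NP under randomized quasipolynomial time reductions.*

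We may assume that $n_0$ exceeds any given constant. Otherwise a sparsest vector is found in polynomial time by trying all sets of $n_0-1$ independent rows on which it might vanish.

All our results follow from one reduction, whose proof occupies Sections 3.2 and 3.3.

**Theorem 2.** *Let an instance $(A,K)$ with gap $\gamma\ge4$ and integers $k$ and $s\ge n:=kn_0$ be given, with $n$ sufficiently large. Put $t=\lceil60\ln s\rceil$. In time polynomial in $s$ and the size of the instance, one can sample a training set in $\mathbb Q^n\times\{0,1\}$ of size $s^{O(1)}$ with the following properties.*

**(i)** *If the instance is positive, there are $k$ linear forms which are all positive on every positive example. On each negative example one of them is negative, except with probability at most $(1-e^{-12t\Delta/\gamma})^k$.*

**(ii)** *If the instance is negative, then with probability at least $0.9$ every unstacked $\Gamma$-circuit of size at most $s$ and depth at most $\Delta$ has success ratio at most $1/2+1/s$.*

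### 3.1 Application to Sigmoidal Circuits

**Theorem 3.** *For all constants $0<\varepsilon<1$ and $c\ge1$ it is NP-hard to distinguish the following cases for a training set $P\subset\mathbb Q^n\times\{0,1\}$.*

**(a)** *$P$ is classified without error by an intersection of at most $n^\varepsilon$ halfspaces.*

**(b)** *Every unstacked $\Gamma$-circuit of depth at most $\Delta$ with at most $n^c$ hidden nodes has success ratio at most $1/2+n^{-c}$.*

*Proof.* Apply Theorem 2 with $k=\lfloor n_0^\varepsilon\rfloor$ and $s=\lceil n^c\rceil+1$. Then $t=O(c\ln n_0)$, so a large constant $\gamma$ ensures $e^{-12t\Delta/\gamma}\ge n_0^{-\varepsilon/2}$. For a positive instance, the probability that some example is misclassified is at most $s^{O(1)}\exp(-kn_0^{-\varepsilon/2})=o(1)$. Now use Theorem 1. □

In case (a) the learner's own activation function also suffices. Suppose $\sigma$ has a finite limit at $-\infty$ and a different, possibly infinite, limit at $+\infty$. This covers sgd, tanh, softplus and GELU. Let $L_1,\dots,L_k$ be the forms in (i). Choose $\theta>0$ below all their positive values on $P$. For large $\Lambda$, a threshold on
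$$\sum_{j=1}^k\sigma\big(\Lambda(\theta-L_j(x))\big)$$
then classifies $P$ correctly. For $\sigma=\mathrm{sgd}$ this circuit even obeys the weight bound and the separation required in [9].

**Corollary 1.** *Let $\sigma$ be admissible with limits as above. For $(n,k,1)$-$\{\sigma\}$-circuits with $n$ and $k$ varying, the following tasks are NP-hard:*

- *approximating the optimum of $m_L$ within any constant relative error smaller than $1/2$;*
- *approximating the least number $k^*$ of hidden nodes which load $P$ within the factor $(nk^*)^c$, for any constant $c$.*

Likewise, unless NP $\subseteq$ BPP, no efficient algorithm can always produce, in case (a), a circuit which violates the bound in (b) together with the labels it assigns.

### 3.2 The Sign of a Ridge Sum

A *ridge sum* is a function
$$f(x)=\sum_{j=1}^s\alpha_j\,\varphi_j(\beta_j\,w_j\cdot x+\beta_j'),\qquad w_j\in\mathbb R^n\setminus\{0\},$$
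with arbitrary real coefficients. Each $\varphi_j$ is the identity or one of the finitely many Pfaffian functions which define $\Gamma$. A *ridge polynomial* is a sum $\sum_{j=1}^sp_j(w_j\cdot x)$ with univariate polynomials $p_j$ of degree less than $s$. We assume $n,s\ge2$.

**Definition 4.** *A distribution $\mu$ on the unit ball of $\mathbb R^n$ is $\kappa$-*spread *if $\Pr_{b\sim\mu}(|w\cdot b|\ge\kappa|w|)\ge1/2$ for all $w$.*

Fix such a $\mu$ and define
$$X=\frac1t\sum_{i=1}^t\zeta_ib_i,$$
where the $b_i\sim\mu$ and the uniform variables $\zeta_i\in[0,1]$ are independent.

A quantity is *moderate* if it is at most $2^{\mathrm{poly}(n,s,t,\log(1/\kappa))}$, for a polynomial depending only on $\Gamma$ and $\Delta$. We write $a\lesssim b$ if $a$ is at most a moderate multiple of $b$. Moderate bounds never depend on the coefficients of $f$.

On a line, the terms of $f$ share a Pfaffian chain of length $O(s)$. Hence (F1) gives:

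**(Z)** On any line, a linear combination of partial derivatives of $f$ of order at most $3s$ either vanishes identically or has at most $B=2^{O(s^2)}$ zeros.

**Ridge Polynomials.** If a polynomial has few linearly independent derivatives, its leading monomial has few divisors. This observation comes from identity testing (see [11]). We make it quantitative with the isolation argument of [20].

**Lemma 1.** *There is $\beta\gtrsim1$ such that every ridge polynomial $p$ satisfies*
$$\Pr\big(|p(X)|<\beta\|p\|\big)\le\eta:=3s^6(5/6)^t.$$

*Proof.* Assume $p\neq0$. Let $Q$ be a homogeneous part of $p$ with $\|Q\|=\|p\|$, of degree $d<s$. The derivatives of $Q$ of all orders lie in the span of the powers $(w_j\cdot x)^i$ with $i<s$. They therefore span a space of dimension at most $R=s^2$.

Fix $b_0$ in the unit ball with $|Q(b_0)|\gtrsim\|p\|$. For $\nu\in\mathbb N^{t+1}$ write
$$\partial^\nu=\partial_{b_0}^{\nu_0}\cdots\partial_{b_t}^{\nu_t},\qquad q_\nu=(\partial^\nu Q)(0).$$
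Thus $q_\nu=0$ unless $\sum_i\nu_i=d$. Let $1_i$ denote the $i$th unit multi-index. Call $\nu$ *narrow* if $\prod_i(\nu_i+1)\le R$. The number of narrow $\nu$ is at most
$$\sum_\nu R^2\prod_i(\nu_i+1)^{-2}=R^2(\pi^2/6)^{t+1}.$$

If $\nu$ is narrow with sum $d-1$, then $\partial^\nu Q$ is a linear form which depends on at most $\log_2R$ of the random vectors. Its value at $b_i$ is $q_{\nu+1_i}$. Apply spreadness to the remaining vectors. Except with probability $R2^{-t}$,
$$|q_{\nu+1_i}|\ge\kappa|q_{\nu+1_0}|\quad\text{for some }i\ge1.\tag{1}$$
Since $\pi^2/12<5/6$, statement (1) holds for all such $\nu$ except with probability $2s^6(5/6)^t$. Fix $b_1,\dots,b_t$ for which it does.

Give $\nu$ the score $\ln|q_\nu|+\omega\cdot\nu$, with weights chosen as follows. Put $\Omega=4s^2(t+1)$. Take $\omega_1,\dots,\omega_t$ independently and uniformly from $[0,\Omega]$, and $\omega_0$ from $\ln\kappa-1-[0,\Omega]$.

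As a function of one $\omega_i$, the maximal score is convex and piecewise linear with at most $d$ breakpoints. With positive probability, every $\omega_i$ is at distance more than $s$ from its breakpoints. Fix such weights. Then there is a unique maximizer $\nu^*$, and every other score is smaller by at least $s$. Indeed, if $\nu_i\ne\nu_i^*$, moving $\omega_i$ by $s$ in the right direction lets $\nu$ gain at least $s$ on $\nu^*$ without overtaking it.

We claim that $\nu^*$ is narrow. Consider the matrix with entries $(\partial^{\nu^*-\alpha'}\partial^\alpha Q)(0)$, indexed by $\alpha,\alpha'\le\nu^*$. Multiply row $\alpha$ by $e^{\omega\cdot\alpha}$ and column $\alpha'$ by $e^{\omega\cdot(\nu^*-\alpha')}$. The diagonal entries are now equal, and all others are smaller in absolute value by a factor of at least $e^s$. There are at most $2^d$ rows, so the matrix is diagonally dominant and hence nonsingular. Thus the $\prod_i(\nu_i^*+1)$ polynomials $\partial^\alpha Q$ are linearly independent, which proves the claim.

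If $\nu_0^*\ge1$, then (1) applied to $\nu^*-1_0$ yields a higher score. Hence $\nu^*_0=0$. Comparison with the score of $(d,0,\dots,0)$ gives $|q_{\nu^*}|\gtrsim\|p\|$. So $p(X)$, as a polynomial in $\zeta_1,\dots,\zeta_t$, has a coefficient of size $\gtrsim\|p\|$. By (F3), $|p(X)|\gtrsim\|p\|$ except with probability $2^{-t}$. □

**The Local Form of a Ridge Sum.** Let $\iota:\mathbb R^2\to\mathbb R^n$ be linear, of norm at most $2$. Suppose that for some $\kappa_1\le1$ with $\kappa_1\gtrsim1$,
$$|\iota^Tw|\ge\kappa_1|w|\quad\text{for all } j,l\text{ and all }w\in\mathrm{span}(w_j,w_l).\tag{2}$$
Rescale each $w_l$ so that $c_l=\iota^Tw_l$ is a unit vector. Let $e_l\in\mathbb R^2$ be a unit vector orthogonal to $c_l$. Then $|w_l|\le1/\kappa_1$, and
$$\pi_ly=y-(w_l\cdot y)\,\iota c_l$$
is a projection onto the hyperplane $w_l^\perp$.

A ridge sum may grow arbitrarily fast, so it need not resemble a polynomial on any ball of prescribed radius. The next lemma shows that the fast growth is confined to one ridge direction.

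**Lemma 2.** *Let $f\not\equiv0$ be a ridge sum and let $\iota$ satisfy (2). There are sets $G_1,\dots,G_s\subset\mathbb R^2$ with the following properties.*

**(a)** *Each $G_l$ meets every line in moderately many intervals.*

**(b)** *The sets cover $[0,1]^2$ up to area $2^{-t}$.*

**(c)** *For every $r_1\gtrsim1$ there is a moderate $C_2$ such that, whenever $\xi+[-r_1,r_1]e_l\subset G_l$, some ridge polynomial $p=p_{\xi,l}$ satisfies*
$$|f(\iota\xi+\pi_ly)-p(y)|\le C_2\|p\|\,|y|^s\quad\text{for all }|y|\le1/C_2.$$

*Proof.* For $e\in\mathbb R^2$ abbreviate $\partial_{\iota e}$ to $\partial_e$. A *planar derivative* is $\partial_e$ with $e\in\{(1,0),(0,1),e_1,\dots,e_s\}$. An *$l$-component* is a function obtained from $f$ by fewer than $s$ differentiations, each along the image under $\pi_l$ of a coordinate vector. This includes $f$ itself. We restrict all these functions to the plane and regard them as functions of $\xi$. Let $J_l(\xi)$ be the largest absolute value of an $l$-component at $\xi$.

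*Step 1: a differential equation.* Let $z\in w_l^\perp$ be a unit vector. The vector $w'=w_j-(c_j\cdot c_l)w_l$ satisfies $\iota^Tw'=(c_j\cdot e_l)e_l$ and $w'\cdot z=w_j\cdot z$. By (2) we can therefore write $w_j\cdot z=\mu_j\,(c_j\cdot e_l)$ with $|\mu_j|\le1/\kappa_1$. The operator $D_j=\partial_z-\mu_j\partial_{e_l}$ annihilates the $j$th term of $f$, so
$$D_1\cdots D_sf=0\quad\text{on }\mathbb R^n.\tag{3}$$
If all $l$-components vanished on the plane, then by (3) so would $\partial_z^if$ for all $i$ and all such $z$. Analyticity would give $f\equiv0$. Hence $J_l\not\equiv0$.

*Step 2: typical points.* We turn (Z) into a derivative bound, a standard device of tame geometry [26]. Let $\mathcal G$ consist of all functions, not identically zero on the plane, which arise from some $l$-component by at most $2s$ planar derivatives. Its cardinality is moderate. For $g\in\mathcal G$ put $\lambda(g)=\nabla_\xi\ln|g|$.

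Let $u=g/h$ with $g,h\in\mathcal G$. On almost every line parallel to an axis, $u$ is constant or takes each value at most $B$ times, by (Z). Since $\int_{\mathbb R}du/(|u|(1+\ln^2|u|))=2\pi$, we obtain
$$\int_{[0,1]^2}\frac{|\nabla\ln|u||}{1+\ln^2|u|}\,d\xi\le4\pi B.$$
By Markov's inequality there is a moderate $C_0\ge1$ such that, outside a set of area $2^{-t}$, no member of $\mathcal G$ vanishes and
$$|\lambda(g)-\lambda(h)|\le C_0\big(1+\ln^2|g/h|\big)\quad\text{for all }g,h\in\mathcal G.\tag{4}$$

In Steps 3 to 5 we work at one such point. There $J_l>0$ for all $l$. Let $g_l$ be an $l$-component attaining $J_l$, and put $\lambda_l=\lambda(g_l)$. Choose a moderate $C\ge2$ such that
$$C_0\big(1+4s^2\ln^2(2x)\big)\le x/2\quad\text{for all }x\ge C.\tag{5}$$

*Step 3: planar derivatives.* Let $\Lambda\ge1$. Suppose $h$ arises from an $l$-component by $i\le2s$ planar derivatives $\partial_e$, each with $|\lambda_l\cdot e|\le\Lambda$. Then
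$$|h|\le(C\Lambda)^iJ_l.\tag{6}$$
This is clear for $i=0$ and for $h\equiv0$. If $x=|h|/J_l>0$, then (4) gives
$$|\partial_eh|/J_l\le x\big(\Lambda+C_0(1+\ln^2x)\big).$$
The right side increases with $x$. At $x=(C\Lambda)^i$ it is at most $(C\Lambda)^{i+1}$, by (5). So (6) follows by induction.

*Step 4: for every $l$ there is $j$ with $|\lambda_l\cdot e_j|<C$.* Suppose not, and number the directions so that the values $a_j=|\lambda_l\cdot e_j|$ satisfy $C\le a_1\le\dots\le a_s$. Put $h_0=g_l$ and $h_j=\partial_{e_j}h_{j-1}$. We show inductively that
$$a_j/2\le|h_j/h_{j-1}|\le2a_j.$$
The earlier cases give $1\le|h_{j-1}/g_l|\le(2a_j)^s$. By (4) and (5), $|\lambda(h_{j-1})-\lambda_l|\le a_j/2$. Since $h_j/h_{j-1}=\lambda(h_{j-1})\cdot e_j$, the next case follows. Thus $h_s\neq0$. But $\partial_{e_j}$ annihilates the $j$th term of $f$, so $h_s\equiv0$, a contradiction.

*Step 5: some $l$ has $|\lambda_l\cdot e_l|\lesssim1$.* Choose $l$ minimizing $M_l=|\lambda_l\cdot e_l|$, and take $j$ from Step 4. With $D=|\lambda_l-\lambda_j|$ we have
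$$M_l\le M_j\le C+D.\tag{7}$$
It remains to bound $D$. Changing the sign of $w_j$ does not affect $\pi_j$, so assume $c_l\cdot c_j\ge0$. Put $\theta=|c_l-c_j|$. Plane geometry gives
$$\theta|\lambda_l|\le\sqrt2\,\big(|\lambda_l\cdot e_l|+|\lambda_l\cdot e_j|\big).$$
By (7), both $\theta|\lambda_l|$ and $\theta|\lambda_j|$ are $\lesssim1+D$.

By (2), $|w_l-w_j|\le\theta/\kappa_1$. For a coordinate vector $y$ it follows that
$$\pi_jy-\pi_ly=\iota\big((w_l\cdot y)c_l-(w_j\cdot y)c_j\big)$$
is the image of a vector of length at most $2\theta/\kappa_1$. Substitute this into the definition of $g_j$ and expand. We get at most $3^s$ terms. Each is an $l$-component with some number $i<s$ of planar derivatives, and has a coefficient of size at most $(2\theta/\kappa_1)^i$. Now (6), with $\Lambda=1+|\lambda_l|$, yields
$$J_j\lesssim(1+\theta|\lambda_l|)^sJ_l\lesssim(1+D)^sJ_l.$$
The same argument applies with $j$ and $l$ exchanged. Inserting both bounds into (4) for $g_l$ and $g_j$ gives $D\lesssim1+\ln^2(1+D)$. Hence $D\lesssim1$, and $M_l\lesssim1$ by (7).

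*Step 6: the sets $G_l$.* Let $G_l$ be the set of all $\xi\in\mathbb R^2$ at which
$$|\partial_{e_l}^ig|\le C_1J_l\quad\text{for all $l$-components $g$ and all }i\le2s.$$
By Step 5 and (6), a moderate $C_1$ ensures (b). Membership in $G_l$ is determined by the signs of the moderately many functions $\partial^i_{e_l}g\pm C_1g'$, where $g,g'$ are $l$-components. So (Z)g ives (a).

For (c) we may assume $r_1\le1/C_1$. Along the segment we have $|\partial_{e_l}J_l|\le C_1J_l$ almost everywhere, so $J_l\le3J_l(\xi)$ on it. Fix a unit vector $z\in w_l^\perp$ and put
$$F_i=D_1\cdots D_i\,\partial_z^sf\qquad(0\le i\le s).$$
Equation (3) is monic of degree $s$ in $\partial_z$. Reducing by it, each $F_i$ becomes a combination, with moderate coefficients, of functions $\partial_{e_l}^{a}\partial_z^{a'}f$ with $a\le2s$ and $a'<s$. As $z=\pi_lz$, each $\partial_z^{a'}f$ is a moderate combination of $l$-components. Hence $|F_i|\lesssim J_l(\xi)$ on the segment.

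Consider the triangle
$$T=\{\iota(\xi+\tau e_l)+\sigma z:\ \sigma\ge0,\ |\tau|+\sigma/\kappa_1\le r_1\}.$$
Since $|\mu_i|\le1/\kappa_1$, one can travel from any point of $T$ to its base in the direction of $-D_i$, within time $1$ and without leaving $T$. Therefore
$$\sup_T|F_{i-1}|\le\sup_{\text{base}}|F_{i-1}|+\sup_T|F_i|.$$
As $F_s=0$, we conclude that $|\partial_z^sf|\lesssim J_l(\xi)$ on $T$.

Let $p$ be the Taylor polynomial of degree $s-1$ of $y\mapsto f(\iota\xi+\pi_ly)$ at $0$. It is a ridge polynomial. Its coefficients are the $l$-components divided by factorials, so $J_l(\xi)\lesssim\|p\|$. Taylor's theorem along the ray through $\pi_ly$ gives (c). □

**Stability of the Sign.** Let $X_1,X_2,X_3$ be independent copies of $X$, and let $\xi$ be uniform in $[0,1]^2$ and independent of them.

**Lemma 3.** *There is $r\le1/2$, with $1/r$ a moderate power of two, such that $Y=\xi_1X_1+\xi_2X_2+rX_3$ satisfies*
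$$\Pr\big(\mathrm{sgn}f(Y+u)\neq\mathrm{sgn}f(Y)\big)=O\big(s^8(5/6)^t\big)$$
*for every ridge sum $f$ and every $u$ with $|u|\le r^s$.*

*Proof.* Assume $f\not\equiv0$ and put $\iota\xi=\xi_1X_1+\xi_2X_2$. We first verify (2). Let $w,w'$ be an orthonormal basis of a plane containing $w_j$ and $w_l$. The determinant of $\iota^T$ on this plane is $w''\cdot X_2$, where
$$w''=(w\cdot X_1)w'-(w'\cdot X_1)w,\qquad|w''|\ge|w\cdot X_1|.$$
Apply Lemma 1 twice, to linear forms. Except with probability $2\eta$, the determinant is $\gtrsim1$ in absolute value, and so is the smallest singular value. Thus (2) holds except with probability $2s^2\eta$. Fix such $X_1,X_2$ and apply Lemma 2.

Let $G_l^\circ$ be the set of $\xi$ with $\xi+[-r_1,r_1]e_l\subset G_l$. Define
$$\xi^l=\xi+\big(w_l\cdot(rX_3+u)\big)c_l .$$
Then
$$Y+u=\iota\xi^l+\pi_l(rX_3+u),\qquad Y+(w_l\cdot u)\,\iota c_l=\iota\xi^l+\pi_l(rX_3).\tag{8}$$

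We use the following consequence of Fubini's theorem. Let a set meet every line in at most $B'$ intervals. Then a segment of fixed direction and length $\ell$, placed uniformly in a unit square, meets both the set and its complement with probability $O(B'\ell)$. We exclude five events, the last four for every $l$.

1. $\xi$ lies in no $G_l$. This has probability at most $2^{-t}$.
2. $\xi\in G_l$ but $\xi^l\notin G_l$. Conditioning on $X_3$, the probability is $\lesssim r$.
3. $\xi^l\in G_l\setminus G_l^\circ$. The probability is $\lesssim r_1$.
4. $f$ has different signs at $Y$ and $Y+(w_l\cdot u)\iota c_l$. By (Z), the probability is $\lesssim r$.
5. $\xi^l\in G_l^\circ$, and $p=p_{\xi^l,l}$ satisfies $|p(rX_3)|<\beta r^{s-1}\|p\|$.

For the last event, note that $\xi^l$ is uniform in a translated unit square given $X_3$. For small $r$, the law of $(\xi^l,X_3)$ is therefore dominated by the product of Lebesgue measure on $[-1,2]^2$ and the law of $X$. Since $\|p(r\,\cdot)\|\ge r^{s-1}\|p\|$, Lemma 1 bounds the probability by $9\eta$.

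Choose first $r_1$, which determines $C_2$, and then $r$, so that events 2 to 4 have total probability at most $2^{-t}$. All five events together then have probability $O(s^2\eta)$.

Outside them, some $l$ has $\xi^l\in G_l^\circ$. By Lemma 2(c), the values of $f$ at the two points in (8) differ from $p(rX_3)$ by $\lesssim r^s\|p\|$, with a constant independent of $r$. If $1/r$ is a sufficiently large moderate number, both have the sign of $p(rX_3)$. This remains true if $p=0$. Since event 4 does not occur, $f(Y)$ has that sign as well. □

### 3.3 The Reduction

Random combinations of linear equations, followed by a small shift which carries the label, were used for single halfspaces in [10]. We take independent copies of such combinations to make the training set exactly loadable, and use one scale for each layer.

*Proof of Theorem 2.* Let $a_1,\dots,a_N$ be the rows of $A$. View $\mathbb R^n$ as $k$ blocks of length $n_0$, and fix an integer $M\ge4k\sum_i|a_i|$ of polynomial length.

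Define $b\sim\mu$ as follows. Independently in each block, select every row with probability $2/(\gamma K)$. Multiply the selected rows by independent uniform elements of $\{1,2,3,4\}$, add them, and divide by $M$. Let $v$ be the vector with $M^{-1}\sum_ia_i$ in every block. Then $|b|,|v|\le1$.

With $a$ the largest absolute entry of $A$, put
$$\kappa_0=(n_0^2\,n_0!\,a^{n_0})^{-1},\qquad\kappa=\kappa_0/(2kM).$$
Take $r$ from Lemma 3 for this $\kappa$, and put $\rho=r^s/4$. For independent copies $Y_1,\dots,Y_\Delta$ of $Y$ define
$$Z_j=\sum_{i=1}^j\rho^{i-1}Y_i,\qquad x_\pm=Z_\Delta\pm\rho^\Delta v.$$
The training set consists of $m$ independent pairs $(x_+;1)$, $(x_-;0)$. The number $m$ and a discretization of the uniform variables are specified below.

*Positive instances.* Let $Aw$ be a nonzero $0/1$ vector with at most $K$ ones. Let $L_j$ be the form which applies $w$ to block $j$. All coefficients in the construction are nonnegative, so $L_j(Z_\Delta)\ge0$. Also $L_j(v)>0$. Hence $L_j(x_+)>0$ for all $j$.

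A pair uses $3t\Delta$ samples of $b$. Suppose none of them selects in block $j$ a row with $w\cdot a_i=1$. Then $L_j(Z_\Delta)=0$, and so $L_j(x_-)<0$. This happens independently in the $k$ blocks, each time with probability at least
$$\big(1-2/(\gamma K)\big)^{3t\Delta K}\ge e^{-12t\Delta/\gamma}.$$
This proves (i).

*Negative instances.* We first show that $\mu$ is $\kappa$-spread. Let $w'\in\mathbb R^{n_0}$ be nonzero. By Cramer's rule, the rows with $|w'\cdot a_i|<\kappa_0|w'|$ contain no basis of $\mathbb R^{n_0}$. Some nonzero vector is therefore orthogonal to all of them. Since the instance is negative, at least $\gamma K$ rows satisfy $|w'\cdot a_i|\ge\kappa_0|w'|$.

Given a nonzero $w\in\mathbb R^n$, let $w'$ be its block of largest norm. With probability at least $1-e^{-2}$, one of these rows is selected in that block. Condition on the selection and on all multipliers but the one of that row. At most one of its four values gives $|w\cdot b|<\kappa|w|$. Since $\frac34(1-e^{-2})>\frac12$, the distribution is $\kappa$-spread.

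Now fix an unstacked circuit of size at most $s$ and depth at most $\Delta$. Suppose we prescribe a piece of the activation function for every node of depth less than $j$, and compute with the formulas for these pieces. Threshold nodes then have constant outputs, and other piecewise linear nodes act affinely. As the circuit is unstacked, every curved node has an affine activation. Consequently the activation of each node of depth $j$, minus any breakpoint, is a ridge sum with at most $s$ terms.

We prescribe pieces in order of depth. A node of depth $j$ receives the piece containing its activation at $Z_j$, computed with the pieces already prescribed. The ridge sums $f$ at depth $j$ thus depend only on $Y_1,\dots,Y_{j-1}$. Moreover,
$$x_\pm=Z_{j-1}+\rho^{j-1}(Y_j+u_\pm),$$
where $|u_\pm|\le4\rho=r^s$ and $u_\pm$ is independent of $Y_1,\dots,Y_j$.

Apply Lemma 3 to the ridge sums $y\mapsto f(Z_{j-1}+\rho^{j-1}y)$, for all $O(s)$ pairs of a node and a breakpoint. Except with probability $O(s^9(5/6)^t)=o(1/s)$, each $f$ has the same sign at $Z_j$, $x_+$ and $x_-$. In that case, by induction on depth, the actual computations on $x_+$ and $x_-$ both use the prescribed pieces. In particular they give the same output.

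*Discretization.* The points $x_\pm$ are affine in each single uniform variable. Along any line the output of the circuit changes only moderately often, by (Z) applied to each of the $2^{O(s)}$ prescriptions of pieces. Replace the $O(t\Delta)$ uniform variables, one at a time, by uniform variables on a grid of sufficiently large moderate size. This changes the probability of different outputs by at most $2^{-t}$. So for every fixed circuit that probability is at most $1/s$. All examples now have polynomial length, and the proof of (i) is unaffected.

*All circuits at once.* There are $2^{O(s^2)}$ architectures. For each, the output is a Boolean combination of $2^{O(s)}$ sign conditions. These concern Pfaffian functions of the $O(s^2)$ weights, with chain length $O(s)$ and bounded degree. By (F2), the whole class has VC dimension $s^{O(1)}$.

We apply uniform convergence [25] to the positive and the negative examples separately. For some $m=s^{O(1)}$, with probability at least $0.9$, both acceptance frequencies of every circuit are within $1/(2s)$ of their expectations. They then differ by at most $2/s$. The success ratio is $1/2$ plus half their difference, which proves (ii). □

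## 4 Approximating the Failure Ratio

Arora et al. [2] treated the failure ratio of a single threshold node, and DasGupta and Hammer [9] that of threshold circuits with zero thresholds in the first layer. They obtained NP-hardness for constant factors. Theorem 3 gives a linear factor for sigmoidal circuits with arbitrary thresholds.

**Corollary 2.** *Let $\sigma$ be as in Corollary 1. For $(n,k,1)$-$\{\sigma\}$-circuits in the presence of errors, it is NP-hard to approximate the least number of errors within the factor $|P|/3$.*

*Proof.* Add the examples $(0;0)$ and $(0;1)$ to the training set of Theorem 3. In case (a) the optimum is one error. In case (b) every circuit makes at least $(1/2-n^{-c})|P|>|P|/3$ errors. □

If a few errors are allowed, the small circuit can be replaced by a single node.

**Theorem 4.** *Let $0<\varepsilon<1$ and $c\ge1$ be constants, and put $s=\lceil2^{\log^cn}\rceil$. Unless NP $\subseteq$ BPTIME$(2^{\mathrm{poly}(\log n)})$, no randomized quasipolynomial time algorithm distinguishes the following cases.*

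**(a)** *A single threshold node has success ratio at least $1-2^{-\log^{1-\varepsilon}n}$.*

**(b)** *Every unstacked $\Gamma$-circuit of size at most $s$ and depth at most $\Delta$ has success ratio at most $1/2+1/s$.*

*Proof.* Use Theorem 1 with $\gamma=2^{\log^{1-\varepsilon/2}N}$, and Theorem 2 with $k=1$. Then $n=n_0\le N$, and the reduction takes quasipolynomial time. For a positive instance, the expected fraction of errors of the single linear form is at most
$$12t\Delta/\gamma=o\big(2^{-\log^{1-\varepsilon}N}\big).$$
Markov's inequality gives (a) with probability $1-o(1)$. For a negative instance, (ii) gives (b). □

## 5 Conclusion

Circuits with one sigmoidal hidden layer cannot be trained efficiently to a success ratio noticeably above $1/2$, unless NP $\subseteq$ BPP. This holds even if a much smaller circuit is perfect, for every polynomial increase in size and for unrestricted weights. It extends to all admissible activation functions and to unstacked circuits of constant depth.

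The result has three limitations besides the use of randomness.

- The perfect circuit in Theorem 3 has $n^\varepsilon$ hidden nodes. We do not know whether two suffice, as they do for the constant gap in [9].
- The bit length of the examples is a polynomial whose degree grows with $c$. We do not exclude learners whose circuits grow with the precision of the data.
- Two consecutive sigmoidal layers are not covered. They can approximate sums of products of linear forms, whose spaces of derivatives are too large for Lemma 1.
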